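# Degree-4 Sum-of-Squares Is Exact for Noisy Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating sensors from noisy short-range distances is a nonconvex least-squares problem, NP-hard in general, and a standard test for sum-of-squares (SOS) methods. We prove that on random geometric networks in two and three dimensions the lowest level of the SOS hierarchy solves it exactly, returning the unique global minimizer with a certificate. In the plane, with $N$ nodes, three anchors and sensing radius $\sqrt{\log N/N}\lesssim r\le N^{-1/3}$, this holds up to logarithmic factors for adversarial relative errors of size $r$ and for independent centered errors of size $\sqrt{Nr^3}$. Under adversarial errors much larger than $r$, no method can guarantee accuracy within the sensing radius. The proof rests on a sharp geometric rigidity inequality that has a degree-4 SOS proof. We also obtain exactness for a cluster basis whose size is linear in the number of measurements, and error bounds for the uncertainty estimates of stochastic SOS (S-SOS).

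## 1 Introduction

A local method applied to a localization problem may end in a folded configuration, and it cannot tell whether a better one exists. Convex relaxations give a global guarantee, but in general they solve a different problem. We show that for localization the first SOS relaxation solves the original one.

The setting is as follows. Nodes lie at positions $X_1,\dots,X_N\in[-1,1]^\ell$. We observe noisy distances $d_{ij}$ for a set $\mathcal D$ of nearby pairs and minimize

$$f(x)=\sum_{ij\in\mathcal D}\big(|x_i-x_j|^2-d_{ij}^2\big)^2. \tag{1}$$

The degree-4 relaxation, introduced for this problem by Nie [16], finds the largest $c$ such that $f-c$ is a sum of squares. It is a semidefinite program (SDP) of polynomial size. With exact data its value is trivially correct, since $f$ is a sum of squares with minimum zero. With noisy data the minimum is positive and there is no evident certificate.

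Zhu, Oster and Khoo [20] treat the noise as a random parameter and apply S-SOS, Lasserre's joint+marginal hierarchy [15], to obtain positions with uncertainty intervals. They report accurate recovery at degree 4 for up to 15 sensors, also with a smaller cluster basis. Their convergence theory concerns trigonometric polynomials as the degree tends to infinity, so it does not cover these experiments. This leaves the question of whether degree 4 keeps working as the network grows, and at what noise level.

For the usual SDP relaxation the outlook is poor. Javanmard and Montanari [12] proved that adversarial relative errors of order $r^2$, where $r$ is the sensing radius, can give their SDP an error of order one. That relaxation lets the network bend into extra dimensions. We show that degree-4 SOS detects that the network must stay in $\mathbb R^\ell$, where a large deformation costs at least as much as a fold.

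**Contributions and outline.** The main result is Theorem 2.1, on exactness of the degree-4 relaxation in the full and cluster bases. To our knowledge it is the first theorem showing that a polynomial-size relaxation finds the global minimizer of (1) on noisy random geometric networks. Section 2 states it together with the underlying rigidity inequality, Theorem 2.2, and outlines the proofs. Section 3 gives examples on sharpness and applies the results to S-SOS (Theorem 3.4). Complete proofs are in Appendix A.3.

## 2 Sum-of-squares for sensor network localization

### 2.1 Notation

We write $P\preceq Q$ if $Q-P$ is a sum of squares of polynomials, and $|\cdot|$ for the Euclidean or Frobenius norm. Put $x_{ij}=x_i-x_j$ and

$$\delta_{ij}(x)=|x_{ij}|^2-|X_{ij}|^2 .$$

Given $r\in(0,1]$, let $L=2^J$ be the least power of two with $L\ge6\sqrt\ell/r$, and cut $[-1,1]^\ell$ into $(4L)^\ell$ equal boxes. The network is **regular** if:

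- for some $k\ge1$, every box contains between $k$ and $4k$ nodes;
- $\mathcal D$ contains every pair at distance at most $r$ and no pair at distance greater than $2r$.

By the Chernoff bound, independent uniform nodes joined within distance $r$ form a regular network with high probability once $Nr^\ell\ge C\log N$.

The network is **anchored** if a set $\mathcal A$ of $\ell+1$ nodes, spanning a simplex of volume at least $v_0>0$, has known positions. We then substitute $x_i=X_i$ for $i\in\mathcal A$ and call the other nodes sensors. Constants depend only on $\ell$, $v_0$ and the exponent $\kappa$ below.

### 2.2 Formulation

#### 2.2.1 Primal: a lower-bounding function

Suppose the data depend polynomially on $\omega\sim\nu$, and let $p^*=\int\min_xf(x,\omega)\,d\nu$. The degree-$2s$ S-SOS bound is

$$p^*_{2s}=\sup\Big\{\int c\,d\nu:\ \deg c\le2s,\quad c(\omega)\preceq f(x,\omega)\Big\}.$$

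For one fixed data set, $c$ is a number and $s=2$ gives Nie's relaxation.

#### 2.2.2 Dual: a minimizing pseudo-distribution

The dual minimizes $\tilde{\mathbb E}f$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2s$ that are nonnegative on squares and agree with $\nu$ on polynomials in $\omega$. Positions and uncertainties are read from the first two moments of $x$.

### 2.3 Variations

The **Lasserre basis** at degree 4 consists of all monomials of degree at most two. It has order $N^2$ elements.

The **cluster basis**, following [20], keeps only local interactions. We take all monomials of degree at most one, together with the products of a coordinate of $x_i$ and a coordinate of $x_j$ for $i=j$ or $ij\in\mathcal D$. Only polynomials in their span may be squared. This basis has $O(|\mathcal D|)$ elements, which is $O(N\log N)$ for the sparsest random networks above.

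### 2.4 Exactness at degree 4

#### 2.4.1 Exactness under noise

We allow random and adversarial errors together:

$$d_{ij}^2=|X_{ij}|^2+r^2(\zeta_{ij}+b_{ij}).$$

The $\zeta_{ij}$ are independent and centered, with $|\zeta_{ij}|\le\epsilon$. The $b_{ij}$ are arbitrary, with $|b_{ij}|\le\beta$. Put $\theta=\epsilon/\sqrt{Nr^\ell}$.

**Theorem 2.1 (Exactness).** *Let $\ell\in\{2,3\}$ and $\kappa>0$. There are $c_0,C>0$ with the following property. Consider an anchored regular network with $N\ge C$ and $r\le N^{-2/(\ell+4)}$, and suppose that*

$$\beta+\theta^2\le \frac{c_0\,r^{\ell/2}}{\log^5N}. \tag{2}$$

*With probability at least $1-N^{-\kappa}$ over $\zeta$, the following hold for every $b$.*

1. *The potential $f$ has a unique global minimizer $\hat x$, and*
$$f(x)-f(\hat x)\succeq N^{-C}|x-\hat x|^2 .$$
*Hence the degree-4 primal and dual both have value $\min f$, and every dual optimizer satisfies $\tilde{\mathbb E}|x-\hat x|^2=0$.*

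2. *The minimizer satisfies*
$$\max_i|\hat x_i-X_i|\le C\big[r\theta+r^{1-\ell/2}(\beta+\theta^2\log^2N)\big]\log N=o(r).$$

*If (2) holds with $r^2$ in place of $r^{\ell/2}$, the same conclusions hold in the cluster basis.*

In the plane, (2) permits $\beta\asymp r/\log^5N$ and $\epsilon\asymp\sqrt{Nr^3}/\log^{5/2}N$. At $r=N^{-1/3}$, the random relative error may thus be as large as an inverse power of $\log N$.

*Proof outline.* Around a critical point, $f$ decomposes into a constant, half of the noiseless potential, a sum of squares, and an indefinite quadratic form. The rigidity estimate bounds the noiseless potential below, in the order $\preceq$, by a multiscale quadratic form $\mathcal N$. It remains to dominate the indefinite form by $\mathcal N$. Matrix concentration handles the part that is linear in $\zeta$, and a Sobolev inequality handles the rest. We find the critical point by switching the noise on continuously. See Appendices A.3.2 and A.3.3.

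#### 2.4.2 A rigidity inequality with a degree-4 proof

**Theorem 2.2 (SOS rigidity).** *For every $\ell\ge1$ and every regular network,*

$$\frac1{N^2}\sum_{i,j=1}^N\delta_{ij}(x)^2\ \preceq\ \frac{C}{r^5}\cdot\frac1{|\mathcal D|}\sum_{ij\in\mathcal D}\delta_{ij}(x)^2 .$$

This gives a guarantee beyond the range (2), without anchors. Suppose the errors in $d_{ij}^2$ have root mean square at most $\beta r^2$. Any degree-4 dual point with $\tilde{\mathbb E}f\le f(X)$ satisfies $\tilde{\mathbb E}\sum_{\mathcal D}\delta_{ij}^2\le4|\mathcal D|\beta^2r^4$. The numbers $\tilde{\mathbb E}|x_{ij}|^2$ therefore estimate all squared distances with root mean square error $O(\beta/\sqrt r)$.

*Proof outline.* Interpolate $x$ by a smooth map with Jacobian $F$. Local distances control $F^TF-I$ and $\nabla F$. Because $F$ is square, they also control $FF^T-I$. The Christoffel identity then writes $\nabla F$ as a divergence plus terms quadratic in the controlled quantities. We test this identity against averages of $\nabla F$ at each scale, which stays within degree 4. See Appendix A.3.1.

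## 3 Examples and application

### 3.1 Three simple examples

**Example 3.1 (Theorem 2.2 is sharp).** Fold the cube by replacing the first coordinate of each $X_i$ by its absolute value. This changes a fraction $O(r)$ of the measured squared lengths, each by $O(r^2)$. The left side of Theorem 2.2 is of order one. So $r^{-5}$ cannot be improved even in the pointwise inequality.

**Example 3.2 (The planar adversarial range).** We adapt an observation from [12]. Let $X$ be a square grid with $100^2$ nodes per box and anchors near three corners, and measure the pairs within distance $3r/2$. Let $X_i'=X_i+c\beta\varphi(X_i)$, where $\beta\le1$ and $\varphi\ne0$ is a fixed smooth field supported in $(-\frac12,\frac12)^2$.

For small $c$, both networks are regular with the same $\mathcal D$ and anchors, and their measured squared lengths differ by at most $\beta r^2$. For small $r$, every estimator therefore has error at least $c'\beta$ on one of them. Thus, for $\ell=2$ and $\epsilon=0$, the error bound of Theorem 2.1 is optimal up to a logarithm. Up to logarithms, (2) covers every $\beta$ for which accuracy $r$ can be guaranteed.

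**Example 3.3 (The usual SDP is inexact at arbitrarily small noise).** The relaxation of [4], applied to (1), lets the sensors move in a space of higher dimension. Since $|\mathcal D|>\ell N$, there is a nonzero $b$ with $\sum_jb_{ij}X_{ij}=0$ at every sensor $i$. Take it small and let $\zeta=0$. Then $X$ is a critical point, and by Lemma A.8 it is the minimizer.

Lifting sensor $i$ to height $th_i$ changes $f$ by $-2t^2r^2\sum b_{ij}(h_i-h_j)^2+O(t^4)$. This is negative for suitable $h$ and small $t$, after replacing $b$ by $-b$ if necessary.

### 3.2 Uncertainty quantification

Consider the linear uniform noise of [20], with one variable per edge:

$$d_{ij}(\omega)=|X_{ij}|+\varepsilon r\,\omega_{ij},\qquad \omega_{ij}\sim\mathrm{Uniform}(-1,1)\ \text{independently},\qquad \varepsilon\le1 .$$

Theorem 2.1 applies with $\epsilon=4\varepsilon$ and $\beta=\varepsilon^2$.

Let $\hat x(\omega)$ be a measurable choice of global minimizer. Call degree $2s$ **$\eta$-accurate** if every dual feasible point with $\tilde{\mathbb E}f\le p^*$ gives the mean and standard deviation of each coordinate of $\hat x(\omega)$ to within $\eta$. This includes every dual optimizer.

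**Theorem 3.4 (Accuracy of S-SOS).** *Let the network be as in Theorem 2.1.*

1. *We have $0\le p^*-p_4^*\le N^C\varepsilon^4$, and degree 4 is $N^C\varepsilon^2$-accurate.*
2. *If $\varepsilon^2\le c\,r^{\ell/2}/\log^5N$, then for all sufficiently large $s$ we have $p^*-p^*_{2s}\le N^{-10}$, and degree $2s$ is $N^{-10}$-accurate.*

In particular, the degree-4 uncertainty intervals are correct to first order in the noise. The proof is in Appendix A.3.4.

## 4 Discussion

For well-spread networks, the SOS degree needed to minimize the noisy localization potential does not grow with the network. In the plane, degree 4 is exact over essentially the whole range of adversarial noise in which localization to within the sensing radius is possible.

Several questions remain. Example 3.2 limits statistical accuracy, but does not show that the relaxation becomes inexact beyond (2). We do not know whether the exponents for $\ell=3$, for independent noise, or for the cluster basis are optimal. The second part of Theorem 3.4 gives no bound on $s$. Finally, a basis of near-linear size with the noise tolerance of the Lasserre basis would be useful in practice.

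## A Appendix

### A.1 Notation

**Geometry.** Rescale the cube to $U=[0,L]^\ell$ and call its unit cubes *cells*. The *patch* $P_a$ consists of the nodes in cell $a$ and in the cells touching it. Every patch is a clique of $\mathcal D$, edges have length $O(1)$, degrees are of order $k\asymp Nr^\ell$, and $|\mathcal D|\asymp k^2L^\ell$.

The nodes of any cell or patch have covariance at least $cI$. Indeed, in any direction two opposite corner boxes of a cell are separated by at least $1/2$.

For functions on edges, put $\langle s,t\rangle=k^{-2}\sum_{e\in\mathcal D}s_e\cdot t_e$, with norm $\|\cdot\|$. For a function $w$ on nodes, put

$$(Dw)_{ij}=w_{ij},\qquad (\mathsf Sw)_{ij}=2X_{ij}\cdot w_{ij},\qquad\text{so that}\qquad\delta(X+w)=\mathsf Sw+|Dw|^2 .$$

Let $\mathcal E=\|\delta\|^2$, and let $\mathcal E_a$ be the part of this sum coming from pairs in $P_a$.

**Inequalities.** Between polynomials, $P\lesssim Q$ means $P\preceq CQ$. For example, $\sum_a\mathcal E_a\lesssim\mathcal E$. Products of sums of squares are sums of squares. Cauchy–Schwarz and $\pm2PQ\preceq\eta P^2+\eta^{-1}Q^2$ hold in this order. Inequalities may be integrated, because the SOS cone of a given degree is closed. For quadratic polynomials, $\preceq$ is the same as pointwise inequality.

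**Interpolation.** Fix a smooth partition of unity $\chi_a$ on $U$, with bounded first and second derivatives and with $\chi_a$ supported within distance $1/2$ of $a$. For a node function $y$, let $\mathcal Iy=\sum_a\chi_aT_a$, where $T_a$ is the least-squares affine fit to $y$ on cell $a$. The operator $\mathcal I$ is linear and reproduces affine functions.

Let $G_a$ be the linear part of the least-squares affine fit on $P_a$, and let $n_a(y)$ be its mean squared residual. Put $\xi_i=|y_i-\mathcal Iy(X_i)|$. On $a$, the function $\mathcal Iy$ is the patch fit plus the interpolant of the residual. The covariance bound therefore gives, on $a$,

$$|\nabla\mathcal Iy-G_a|^2+|\nabla^2\mathcal Iy|^2+\frac1k\sum_{i\in a}\xi_i^2\lesssim n_a(y). \tag{3}$$

Given a matrix $A$, put $\gamma_a=\sup_a|\nabla\mathcal Iy-A|$. Integration along an edge gives

$$|y_{ij}-AX_{ij}|^2\le C\Big(\xi_i^2+\xi_j^2+\sum_{a\cap[X_i,X_j]\ne\emptyset}\gamma_a^2\Big). \tag{4}$$

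**Cited tools.** We use three standard results.

- *Korn's inequality.* For a smooth field $W$ on a cube, some skew matrix $K$ satisfies $\int|\nabla W-K|^2\le C_\ell\int|\nabla W+\nabla W^T|^2$.
- *Potential estimate* [10, Lemma 7.16]. On a cube, $|W(z)-\operatorname{avg}W|\le C_\ell\int|\nabla W(z')|\,|z-z'|^{1-\ell}dz'$.
- *Matrix Hoeffding* [18, Theorem 1.3]. Let $Z_e$ be independent centered symmetric $n\times n$ matrices with $Z_e^2\le A_e^2$, where the $A_e$ are fixed. Then $\Pr(\|\sum Z_e\|_{\rm op}\ge t)\le2n\exp\big(-t^2/(8\|\sum A_e^2\|_{\rm op})\big)$.

### A.2 Related work

#### A.2.1 Localization and exact relaxations

The SDP relaxation of [4] was analyzed for exact data in [17] and for noisy random geometric networks in [12]. Nie [16] proved a perturbation bound for SOS under technical assumptions, and [11] compares the two relaxations. Other work studies the stability of stress minimizers [2], the noiseless landscape on complete graphs [8], estimators that avoid minimizing (1) [14], and SOS exactness after regularization [21].

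Exactness under noise is known for phase synchronization [3, 19], and near noiseless instances for general classes of quadratic programs [6]. Our concern is how the admissible noise scales on a large, poorly connected network.

#### A.2.2 Geometric rigidity

The model for Theorem 2.2 is the estimate of Friesecke, James and Müller [9]. Versions with several energy wells or with a discrete cost for changing orientation appear in [5, 1]. These are pointwise inequalities and do not supply polynomial certificates. The Christoffel identity is the classical route to Liouville's rigidity theorem. The idea of proving global optimality by dominating the quadratic form of an equilibrium stress goes back to John [13] and Connelly [7].

### A.3 Proofs

#### A.3.1 Rigidity by sums of squares

Here $\ell$ is arbitrary and all $x_i$ are indeterminates. The first lemma replaces the truncation to bounded gradients used in analytic proofs.

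**Lemma A.1.** *If $C_0$ is a constant and $0\preceq q\preceq C_0+t$, then $q(C_0+t)\preceq2C_0q+t^2$.*

*Proof.* The difference equals $q(C_0+t-q)+(t-q)^2$. ∎

Put $F=\nabla\mathcal Ix$, with columns $F_m$, and $H_{mn}=\partial_m\partial_n\mathcal Ix$. Let $g=F^TF-I$ and $g'=FF^T-I$. Since $F$ is square, $|g|^2=|g'|^2$.

**Lemma A.2.** *At each point of a cell $a$,*

$$n_a(x)+|g|^2+|H|^2+|H|^4\lesssim\mathcal E_a,$$

*with squares that involve only nodes of $P_a$.*

*Proof.* Let $m=|P_a|$ and $G=G_a$. Let $\mathbf x,\mathbf X$ be the centered $m\times\ell$ coordinate matrices of the patch. Write $\mathbf x=\mathbf XG^T+Z$ with $\mathbf X^TZ=0$. Put $\Sigma=Z^TZ/m$, so that $\operatorname{tr}\Sigma=n_a$.

The matrix $\mathbf{xx}^T-\mathbf{XX}^T$ is obtained from $-\frac12(\delta_{ij})$ by centering rows and columns. Centering is an orthogonal projection, so its squared norm is $\lesssim m^2\mathcal E_a$. The matrix is also the sum of the four mutually orthogonal matrices

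$$\mathbf X(G^TG-I)\mathbf X^T,\qquad ZG\mathbf X^T,\qquad \mathbf XG^TZ^T,\qquad ZZ^T .$$

Using $\mathbf X^T\mathbf X\ge cmI$, we obtain

$$|GG^T-I|^2+\tfrac2m|ZG|^2+|\Sigma|^2\lesssim\mathcal E_a .$$

The left side is identically equal to $|GG^T+\Sigma-I|^2+2n_a$. Hence $n_a$, $n_a^2$ and $|G^TG-I|^2$ are all $\lesssim\mathcal E_a$.

The bounds on $H$ now follow from (3). So does $|g|^2\lesssim|G^TG-I|^2+|G|^2n_a+n_a^2$. Finally,

$$|G|^2n_a=\ell n_a+n_a\operatorname{tr}(G^TG-I)\lesssim n_a+n_a^2+|G^TG-I|^2 .\qquad∎$$

Fix a smooth probability density supported inside the unit cube, and let $\psi_Q$ be its rescaling to a dyadic cube $Q\subseteq U$ of side $R_Q\ge1$. Put $A_Q=\int\psi_QF$. For $Q\ne U$ with parent $\hat Q$, put $B_Q=A_Q-A_{\hat Q}$. These matrices are linear in $x$.

From now on, $\alpha=1$ refers to the Lasserre basis and $\alpha=2$ to the cluster basis.

**Lemma A.3.** *In basis $\alpha$, we have $|B_Q|^2\lesssim R_Q^{\alpha-\ell}\sum_{a\subset\hat Q}\mathcal E_a$.*

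*Proof.* Write $R=R_Q$, and let $\operatorname{avg}$ denote the average over $\hat Q$. The function $\psi_Q-\psi_{\hat Q}$ has integral zero, so it is the divergence of a smooth field compactly supported in $\hat Q$. By scaling and integration by parts, each column of $B_Q$ is a sum of $\ell$ vectors of the form

$$B=\operatorname{avg}(\varphi H_{mn}),\qquad|\varphi|\le CR,\qquad|\nabla\varphi|\le C,$$

with $\varphi$ compactly supported in $\hat Q$. Cauchy–Schwarz gives $|B|^2\lesssim R^2\operatorname{avg}|H|^2$. With Lemma A.2, this settles $\alpha=2$.

For $\alpha=1$, put $t=\operatorname{avg}\operatorname{tr}g$. Then $\operatorname{avg}|F|^2=\ell+t$ and $t^2\lesssim\operatorname{avg}|g|^2$. Since $B=-\operatorname{avg}(\partial_m\varphi\,F_n)$, we have $|B|^2\lesssim\ell+t$. Lemma A.1 gives the first of the following bounds, and Cauchy–Schwarz gives the second:

$$|B|^2(\ell+t)\preceq2\ell|B|^2+Ct^2,\qquad |B|^2\operatorname{avg}|H|^2\lesssim t^2+\operatorname{avg}(|H|^2+|H|^4). \tag{5}$$

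Differentiating $g$ gives $2F_p\cdot H_{mn}=\partial_mg_{np}+\partial_ng_{mp}-\partial_pg_{mn}$. Since $I=FF^T-g'$,

$$H_{mn}=\tfrac12\sum_pF_p\,(\partial_mg_{np}+\partial_ng_{mp}-\partial_pg_{mn})-g'H_{mn}.$$

Insert this into $|B|^2=\operatorname{avg}(\varphi\,B\cdot H_{mn})$ and integrate by parts to remove the derivatives from $g$. With indices suppressed, the resulting integrands have the forms

$$\partial\varphi\,(B\cdot F)\,g,\qquad\varphi\,(B\cdot H)\,g,\qquad\varphi\,B^Tg'H .$$

Each is a product of two quadratics. Thus, for any $\eta>0$,

$$|B|^2\preceq\eta|B|^2(\ell+t)+C\eta^{-1}\operatorname{avg}|g|^2+CR\big(|B|^2\operatorname{avg}|H|^2+\operatorname{avg}|g|^2\big).$$

Take $\eta=1/(4\ell)$, apply (5), and move $\frac12|B|^2$ to the left. This gives $|B|^2\lesssim R\operatorname{avg}(|g|^2+|H|^2+|H|^4)$, and Lemma A.2 finishes the proof. ∎

*Proof of Theorem 2.2.* Let $A=A_U$, and let $\Delta$ be the average of $\delta_e^2$ over $\mathcal D$. We have $A_a-A=\sum_{a\subseteq Q\ne U}B_Q$. Cauchy–Schwarz with weights $(R_Q/L)^{1/2}$ and Lemma A.3 give

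$$\sum_a|A_a-A|^2\lesssim\sum_{Q\neq U}(L/R_Q)^{1/2}R_Q^\ell|B_Q|^2\lesssim L\mathcal E .$$

By (3), $\gamma_a^2\le C(|A_a-A|^2+n_a)$. Summing (4) yields an inequality between quadratic forms, and hence

$$\operatorname{avg}_{e\in\mathcal D}|x_e-AX_e|^2\lesssim L\Delta. \tag{6}$$

Also $|A|^2\lesssim\operatorname{avg}_U|F|^2=\ell+t_0$, where $t_0^2\lesssim\Delta$. Let $z$ be a bounded constant vector, and let $y$ be a vector of linear forms with $|y|^2\lesssim C+t$. Both $|y\pm Az|^2$ are $\lesssim C+\ell+t+t_0$, so Lemma A.1 gives

$$(|y|^2-|Az|^2)^2\preceq|y-Az|^2|y+Az|^2\lesssim|y-Az|^2+t^2+\Delta. \tag{7}$$

First take $y=x_e$, $z=X_e$ and $t=\delta_e$. By (6), the average of $(X_e^T(A^TA-I)X_e)^2$ is $\lesssim L\Delta$. Centering rows and columns in each patch, as in Lemma A.2, gives $|A^TA-I|^2\lesssim L\Delta$.

Next choose a uniformly random pair $i,j$. Walk from the cell of $i$ to that of $j$ one coordinate at a time, choosing a uniform node in each intermediate cell. This path has $O(L)$ edges. It visits a given cell with probability $O(L^{1-\ell})$, so it uses a given edge with probability $O(L/|\mathcal D|)$.

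Apply (7) with $y=x_{ij}/L$, $z=X_{ij}/L$ and $t=L^{-1}\sum_{e\in\text{path}}\delta_e$. Cauchy–Schwarz along the path and (6) show that the average of $(|x_{ij}|^2-|AX_{ij}|^2)^2$ is $\lesssim L^5\Delta$. The bound on $A^TA-I$ lets us replace $|AX_{ij}|^2$ by $|X_{ij}|^2$. Since $L\asymp1/r$, the theorem follows. ∎

#### A.3.2 Linear estimates

Assume the hypotheses of Theorem 2.1. Let $V$ be the space of $\mathbb R^\ell$-valued node functions that vanish on $\mathcal A$. Absorbing bounded factors into $\zeta$ and $b$, we may normalize so that $f=\|\delta-\zeta-b\|^2$. Put

$$\lambda=\log N,\qquad M=L^{\ell/2},\qquad\Gamma=L^{\max(\alpha-\ell/2,\,0)},\qquad\vartheta=\frac{\lambda\epsilon}{\sqrt k},\qquad\mu=M(\beta+\vartheta^2).$$

Then $J\lesssim\lambda$, $\|1\|\asymp M$ and $\Gamma\le M\le L^2$. The hypotheses give

$$k\lesssim L^{2-\ell/2}\le M,\qquad \lambda^5\Gamma M\epsilon^2/k\lesssim c_0,\qquad\lambda^3\Gamma\mu\lesssim c_0. \tag{8}$$

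The potential estimate and Hölder's inequality over cells give

$$\operatorname{osc}_U\big(\mathcal Iy(z)-Az\big)\lesssim\min\big(\sqrt J\,\|\gamma\|_2,\ L^{1-\ell/4}\|\gamma\|_4\big), \tag{9}$$

where $\|\gamma\|_p^p=\sum_a\gamma_a^p$. The anchor condition gives, for every affine map $\rho$,

$$\sup_U|\rho|+L|\nabla\rho|\lesssim\max_{i\in\mathcal A}|\rho(X_i)|. \tag{10}$$

Define the quadratic form

$$\mathcal N(w)=\sum_an_a(w)+\frac1J\sum_{Q\ne U}R_Q^{\ell-\alpha}|B_Q(w)|^2 .$$

It is unchanged when $X$ is added to $w$. There are $J$ scales, so Lemmas A.2 and A.3 give, in basis $\alpha$,

$$\mathcal N(w)\preceq C_*\,\mathcal E(X+w). \tag{11}$$

**Lemma A.4.** *For $w\in V$, every edge $e$, and all edge weights $t\ge0$,*

$$|w_e|^2\lesssim kJ^2\mathcal N(w),\qquad\langle t,|Dw|^2\rangle\lesssim\big(\|t\|_\infty+J^2\Gamma\|t\|\big)\mathcal N(w).$$

*In particular, $\|Dw\|^2\lesssim J^2\Gamma M\,\mathcal N(w)$.*

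*Proof.* By homogeneity it suffices to treat $\mathcal N(w)\le1$. Let $\beta_R^2=\sum_{R_Q=R}|B_Q|^2$. Cauchy–Schwarz over scales gives $\sum_RR^{(\ell-\alpha)/2}\beta_R\le J$.

First define $\gamma$ using $y=w$ and $A=A_U(w)$. Then $\gamma_a\le\sum_{a\subseteq Q\ne U}|B_Q|+C\sqrt{n_a}$. Therefore

$$\|\gamma\|_\infty\lesssim1+\sum_R\beta_R\lesssim J,\qquad\|\gamma\|_4\lesssim1+\sum_RR^{\ell/4}\beta_R\lesssim J\sqrt\Gamma .$$

At an anchor, (3) and (8) give $|\mathcal Iw(X_i)|=\xi_i\lesssim\sqrt k\lesssim L^{1-\ell/4}$. By (9) and (10), $L^{\ell/4}|A|\lesssim J\sqrt\Gamma$. Both bounds on $\gamma$ thus remain true with $A$ replaced by $0$.

Now use (4) with $A=0$. The first claim is immediate. In the second, the $\xi$ terms contribute at most $C\|t\|_\infty k^{-1}\sum\xi_i^2\lesssim\|t\|_\infty$. By Cauchy–Schwarz, the $\gamma$ terms contribute at most $C\|t\|\|\gamma\|_4^2$. ∎

**Lemma A.5.** *For every node function $v$ there is an affine map $\rho$ with skew gradient such that, for every cell $a$,*

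$$\|D(v-\rho(X))\|\lesssim\|\mathsf Sv\|,\qquad\frac1k\sum_{i\in a}|v_i-\rho(X_i)|^2\le CJ\|\mathsf Sv\|^2 .$$

*Consequently, $\|v\|_\infty\lesssim\sqrt{kJ}\,\|\mathsf Sv\|$ for $v\in V$.*

*Proof.* Evaluate Lemma A.2 at $x=X+tv$, divide by $t^2$, and let $t\to0$. With $W=\mathcal Iv$, this gives

$$\sum_an_a(v)+\int_U|\nabla W+\nabla W^T|^2\lesssim\|\mathsf Sv\|^2 .$$

Korn's inequality and (3) provide a skew matrix $A$ for which $\|\gamma\|_2\lesssim\|\mathsf Sv\|$. The two bounds follow from (3), (4) and (9). The last claim follows from the second bound and (10). ∎

Let $u\in V$ minimize $\|\mathsf Su-\zeta\|$, and put $\tau=\mathsf Su-\zeta$. Then $\tau=-\Pi\zeta$, where $\Pi$ is the orthogonal projection onto $(\mathsf SV)^\perp$.

**Lemma A.6.** *With probability at least $1-N^{-\kappa}$:*

1. *$\|u\|_\infty\lesssim\vartheta$ and $\|\tau\|_\infty\lesssim\sqrt\mu$;*
2. *$|\langle\tau,Dw\cdot Dw'\rangle|\le C\vartheta\|Dw\|\|Dw'\|$ for all node functions $w,w'$;*
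3. *$|\langle\tau,|Dw|^2\rangle|\le C\sqrt{c_0}\,\mathcal N(w)$ for all $w\in V$.*

*Proof.* By Lemma A.5, each coordinate of $u$ equals $\langle h,\zeta\rangle$ for a deterministic $h\in\mathsf SV$ with $\|h\|^2\lesssim kJ$. This is subgaussian with variance proxy $\epsilon^2\|h\|^2/k^2\lesssim\epsilon^2J/k$. A union bound gives $\|u\|_\infty\lesssim\vartheta$. Then $\|\tau\|_\infty\lesssim\epsilon+\vartheta\lesssim\sqrt k\,\vartheta\lesssim\sqrt\mu$, by (8).

Next let $\mathcal M$ be a positive definite form with $|w_e|^2\le K_1\mathcal M(w)$ and $\|Dw\|^2\le K_2\mathcal M(w)$. Let $T_e$ be the matrix of $|w_e|^2$ in an $\mathcal M$-orthonormal basis. Then

$$\sum_e\tau_eT_e=-\sum_e\zeta_eT_e',\qquad T_e'=\sum_{e'}\Pi_{ee'}T_{e'} .$$

Since $\Pi$ is a projection,

$$\sum_eT_e'^2\le\sum_eT_e^2\le K_1\sum_eT_e\le k^2K_1K_2I .$$

Matrix Hoeffding bounds the operator norm of $k^{-2}\sum\tau_eT_e$ by $C\epsilon\sqrt{\lambda K_1K_2}/k$, with the required probability.

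For part 2, take $\mathcal M=\|Dw\|^2$ on node functions modulo constants, so that $K_2=1$. A node value differs from its cell mean by at most $\sqrt k\|Dw\|$, and the means of adjacent cells differ by at most $\|Dw\|$. Hence $K_1\lesssim k$.

For part 3, take $\mathcal M=\mathcal N$ on $V$, and use Lemma A.4 and (8). ∎

#### A.3.3 The certificate

Work on the event of Lemma A.6. For a configuration $\hat x=X+\hat w$ with $\hat w\in V$, write $\hat w=u+v$. Its vector of residuals, or *stress*, is

$$\sigma=\delta(\hat x)-\zeta-b=\tau+\mathsf Sv+q,\qquad q=|D\hat w|^2-b .$$

We measure the correction $v$ by

$$T=\|v\|_\infty+\min_{K\text{ skew}}\big(\|D(v-KX)\|+L|K|\big).$$

**Lemma A.7.** *There is $c_1>0$ such that, if $c_0$ is small enough, every critical point of $f$ with $T\le c_1/J$ satisfies $T\lesssim J\mu$.*

*Proof.* Let $K$ attain the minimum, and put $v'=v-KX$. Since $\mathsf S(KX)=0$ and $M\le L^2$,

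$$\|\mathsf Sv\|\lesssim T,\qquad\|Dv\|\lesssim\sqrt M\,T,\qquad\big\||Dv|^2\big\|\lesssim T^2 .$$

It follows that, in both of the norms $\|\cdot\|$ and $\|\cdot\|_\infty$,

$$|D\hat w|^2=O(\mu+T^2),\qquad q=O(\mu+T^2),\qquad\sigma-\tau=O(\mu+T). \tag{12}$$

Put $\chi=\mu+(\sqrt\mu+T)T$.

*Step 1: strain.* The derivative of $f$ in the direction $v$ vanishes, and $\langle\tau,\mathsf Sv\rangle=0$. Therefore

$$\|\mathsf Sv\|^2=-\langle q,\mathsf Sv\rangle-2\langle\tau,D\hat w\cdot Dv\rangle-2\langle\sigma-\tau,D\hat w\cdot Dv\rangle .$$

In the middle term we may replace $v$ by $v'$, because

$$2\langle\tau,D\hat w\cdot D(KX)\rangle=\langle\tau,\mathsf S(K^T\hat w)\rangle=0 .$$

By Lemma A.6, that term is at most $C\vartheta(\vartheta M+\sqrt MT)T\lesssim\chi T$. For the other two, use (12) and $\|D\hat w\cdot Dv\|\lesssim(\sqrt\mu+T)T$. We obtain

$$\|\mathsf Sv\|^2\lesssim\chi T. \tag{13}$$

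*Step 2: sensors.* Take $\rho$ from Lemma A.5. Put $y=v-\rho(X)$ and $\chi'=\sqrt J\|\mathsf Sv\|+\chi$. Then $\mathsf Sy=\mathsf Sv$. By (12) and Lemma A.6,

$$\sigma_{ij}\hat x_{ij}-\tau_{ij}X_{ij}=(\mathsf Sv+q)_{ij}X_{ij}+\sigma_{ij}\hat w_{ij}=2X_{ij}X_{ij}^T(y_i-y_j)+O(\chi). \tag{14}$$

At a sensor $i$, criticality gives $\sum_j\sigma_{ij}\hat x_{ij}=0$, and $\tau\perp\mathsf SV$ gives $\sum_j\tau_{ij}X_{ij}=0$. Here $j$ ranges over the neighbors of $i$. Moreover $\sum_jX_{ij}X_{ij}^T\ge ckI$, and Lemma A.5 gives $\sum_j|y_j|\lesssim k\sqrt J\|\mathsf Sv\|$. Summing (14) over $j$ yields $|y_i|\lesssim\chi'$ at every sensor.

*Step 3: anchors.* Since $\nabla\rho$ is skew,

$$\sum_i\rho(\hat x_i)\cdot\sum_j\sigma_{ij}\hat x_{ij}=\sum_e\sigma_e\,\hat x_e\cdot(\nabla\rho)\hat x_e=0 .$$

The sensor terms on the left vanish, so the anchor terms sum to zero. The same holds with $(\tau,X)$ in place of $(\sigma,\hat x)$.

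At an anchor, $\hat x_i=X_i$ and $y_i=-\rho(X_i)$. For large $N$, all neighbors of an anchor are sensors. Subtracting the two identities and using (14) and Step 2 gives

$$\sum_{i\in\mathcal A}\sum_j\big(X_{ij}\cdot\rho(X_i)\big)^2\lesssim k\chi'\max_{i\in\mathcal A}|\rho(X_i)| .$$

The left side is at least $ck\max_{\mathcal A}|\rho(X_i)|^2$. By (10), $\sup_U|\rho|+L|\nabla\rho|\lesssim\chi'$.

*Step 4: conclusion.* Steps 2 and 3 and Lemma A.5 give $T\lesssim\chi'$. With (13), this becomes $T^2\lesssim J\chi T+\chi^2$. Hence

$$T\lesssim J\chi=J\mu+J(\sqrt\mu+T)T .$$

We have $J\sqrt\mu\lesssim\sqrt{c_0}$ and $JT\le c_1$, so the last term can be absorbed on the left. ∎

For any $\hat x=X+\hat w$ and $w\in V$, the residual at $\hat x+w$ is $\sigma+\delta(X+w)+2D\hat w\cdot Dw$. Expanding its square gives the identity

$$\begin{aligned}f(\hat x+w)={}&f(\hat x)+\nabla f(\hat x)\cdot w+\tfrac12\mathcal E(X+w)+\tfrac12\|\delta(X+w)+4D\hat w\cdot Dw\|^2\\&+2\langle\sigma,|Dw|^2\rangle-4\|D\hat w\cdot Dw\|^2 .\end{aligned}$$

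By (11), in basis $\alpha$,

$$f(\hat x+w)\succeq f(\hat x)+\nabla f(\hat x)\cdot w+\tfrac14\mathcal E(X+w)+\mathcal Q(w), \tag{15}$$

where $\mathcal Q$ is the quadratic form

$$\mathcal Q(w)=\frac{\mathcal N(w)}{4C_*}+2\langle\sigma,|Dw|^2\rangle-4\|D\hat w\cdot Dw\|^2 .$$

**Lemma A.8.** *If $c_0$ is small enough, then at every critical point with $T\le c_1/J$ we have $\mathcal Q\ge0$ and, in basis $\alpha$,*

$$f(\hat x+w)-f(\hat x)\succeq N^{-C}|w|^2 .$$

*Proof.* By (12) and Lemma A.7, the weight $t=2|\sigma-\tau|+4|D\hat w|^2$ satisfies $\|t\|+\|t\|_\infty\lesssim J\mu$. Lemmas A.4 and A.6 bound the last two terms of $\mathcal Q$ in absolute value by

$$C\big(\sqrt{c_0}+J^3\Gamma\mu\big)\mathcal N(w).$$

By (8), this is at most $\mathcal N(w)/(4C_*)$ for small $c_0$. So $\mathcal Q$ is a sum of squares of linear forms. Lemmas A.4 and A.5 also give $|w|^2\le N^C\mathcal N(w)$. The claim follows from (11) and (15). ∎

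*Proof of Theorem 2.1.* For $t\in[0,1]$, replace the noise by $t(\zeta+b)$. Then $u$ and $\tau$ become $tu$ and $t\tau$, and all the preceding bounds persist. Consider the set of $t$ for which there is a critical point with $T\le c_1/J$. It contains $0$, and it is closed by compactness.

It is also open. At such a critical point, Lemma A.7 and (8) give $T\le c_1/(2J)$ for small $c_0$. Lemma A.8 shows that the Hessian is positive definite, so the implicit function theorem continues the critical point to nearby $t$.

Hence the set contains $1$, and Lemma A.8 gives the certificate in part 1. The constant $f(\hat x)$ is primal feasible, and evaluation at $\hat x$ is dual feasible with the same value. Applying a dual optimizer to the certificate gives $\tilde{\mathbb E}|x-\hat x|^2=0$.

Finally, $\|\hat w\|_\infty\lesssim\vartheta+J\mu$. Undoing the rescaling multiplies this by $O(r)$ and gives part 2. ∎

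#### A.3.4 Accuracy of S-SOS

*Proof of Theorem 3.4.* Take $\alpha=1$. The exponents $C$ in this proof do not depend on $\kappa$. We have $|w|^2\preceq N^C\mathcal E(X+w)$ on $V$, as above. Also

$$|w_e|^4\preceq2\delta_e(X+w)^2+2(\mathsf Sw)_e^2,\qquad |w|^4\preceq N^C\sum_e|w_e|^4 .$$

Therefore

$$|w|^2+|w|^4\preceq N^C\mathcal E(X+w). \tag{16}$$

It suffices to construct polynomials $\bar x(\omega)$ and $h(\omega)$, with $\int h\,d\nu$ small, such that in degree $2s$

$$f(x,\omega)\succeq f(\bar x(\omega),\omega)-h(\omega)+N^{-C}|x-\bar x(\omega)|^2. \tag{17}$$

Indeed, (17) gives $p^*_{2s}\ge p^*-\int h\,d\nu$. It also gives $\tilde{\mathbb E}|x-\bar x|^2\le N^C\int h\,d\nu$ whenever $\tilde{\mathbb E}$ is feasible and $\tilde{\mathbb E}f\le p^*$. The law of $(\hat x(\omega),\omega)$ is one such functional, and all of them agree on the moments of $\bar x$. By Cauchy–Schwarz, degree $2s$ is then $2(N^C\int h\,d\nu)^{1/2}$-accurate.

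*Part 1.* Put $t=\varepsilon\omega$ and $\bar x=X+u$. Here $u$ and $\tau$ are linear in $t$, and $b$ is quadratic in $t$. Since $\langle\tau,\mathsf Sw\rangle=0$, the polynomial

$$f(\bar x+w,\omega)-f(\bar x,\omega)-\mathcal E(X+w)$$

contains only monomials of bidegrees $(1,2),(1,3),(2,1),(2,2),(3,1)$ in $(t,w)$. Their number and coefficients are at most $N^C$.

Each such monomial is a product $PP'$, with $P$ of type $tt$ or $tw$ and $P'$ of type $w$, $ww$ or $tw$. For $\eta\le1$, use $\pm PP'\preceq\eta^{-1}P^2+\eta P'^2$ and $t_m^2w_n^2\preceq\eta^{-2}t_m^4+\eta^2w_n^4$. This gives

$$\pm PP'\lesssim\eta(|w|^2+|w|^4)+\eta^{-3}|t|^4 .$$

Choose $\eta$ to be a sufficiently small inverse power of $N$ and apply (16). We obtain (17) in degree 4 with $h=N^C|t|^4$.

*Part 2.* The minimizers satisfy $|\hat x(\omega)|\le N^C$, by (16) and $f(\hat x)\le f(X)$. Let $\mathcal Q_\omega$ be the matrix of $\mathcal Q$ at $\hat x(\omega)$, and let $\Lambda(\omega)$ be the square root of its positive part. Approximate $\hat x$ and $\Lambda$ in $L^8(\nu)$ by polynomials $\bar x$ and $\bar\Lambda$, keeping the anchors fixed.

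Let $Z(\omega)$ be the matrix of $\mathcal Q$ at $\bar x(\omega)$, minus $\bar\Lambda^T\bar\Lambda$. Inequality (15) at $\bar x$ holds jointly in $(w,\omega)$. With (16), it gives

$$\begin{aligned}f(\bar x+w,\omega)-f(\bar x,\omega)&\succeq\tfrac14\mathcal E(X+w)+\nabla f(\bar x,\omega)\cdot w+w^TZw\\&\succeq\tfrac18\mathcal E(X+w)-N^C\big(|\nabla f(\bar x,\omega)|^2+|Z|^2\big).\end{aligned}$$

This is (17) for all large $s$, with $h=N^C(|\nabla f(\bar x,\omega)|^2+|Z|^2)$.

As the approximations improve, $\nabla f(\bar x,\omega)$ tends to zero in $L^2(\nu)$, and $Z$ tends to $\mathcal Q_\omega-\Lambda^2$. The latter has norm at most $N^C$. By Lemma A.8 and the proof of Theorem 2.1, it vanishes outside an event of probability $N^{-\kappa}$. So we can arrange $\int h\,d\nu\le N^{C-\kappa}$, and a large enough $\kappa$ completes the proof. ∎
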